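\documentclass[11pt,letterpaper]{article}
\usepackage[vmargin=1.1in,hmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\cost}{cost}

\begin{document}

\begin{flushleft}
{\LARGE \textbf{Korhonen's MST Sparsification Is Optimal\\in Three Restricted Models}\par}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\paragraph{Abstract.} Korhonen's congested clique algorithm finds, in $k$ phases, a set of $O(n^{1+1/2^k})$ edges containing a minimum spanning forest, and each machine receives $O(n)$ edges per phase. We prove matching $\Omega(n^{1+1/2^k})$ lower bounds, for all $k \le \log\log n - O(1)$, in three restricted models that contain the algorithm. The first is convergecast along a fixed tree with one leaf per vertex pair; this bound allows arbitrary randomised messages and holds even for deciding connectivity. The second consists of algorithms that route edges obliviously, discard only edges seen on a cycle, and succeed with high probability. The third consists of adaptive algorithms that must work for any sparse matroid on the edges, accessed by oracle queries of size $O(n)$. In each model, reaching linear size takes $\log\log n \pm O(1)$ phases.

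\section{Introduction}

\paragraph{MST in the congested clique.} In the \emph{congested clique}, $n$ nodes work in synchronous rounds, and any two of them may exchange $O(\log n)$ bits per round. The round complexity of minimum spanning tree in this model fell from $O(\log\log n)$~\cite{lotker} through $O(\log\log\log n)$~\cite{hegeman} and $O(\log^* n)$~\cite{gp} to a constant. Jurdzi\'nski and Nowicki~\cite{jn} reached a constant with randomisation, and Nowicki~\cite{nowicki} without it.

\paragraph{MST sparsification.} One ingredient of Nowicki's algorithm is the sparsification of Korhonen~\cite{korhonen}, whose basic step resembles the MapReduce algorithm of Karloff et al.~\cite{ksv}. We recall it for a general \emph{load} $L \ge n$. In phase $t$, the vertex set is cut into intervals of length $b_t$, where $b_0=1$. For each pair of intervals, possibly equal, one machine collects the surviving edges between them and keeps only their minimum spanning forest. This machine receives at most $(b_t/b_{t-1})^2\cdot 2b_{t-1}$ edges, and we let $b_t$ be the largest power of two for which this is at most $L$. Then $b_t^2 \ge Lb_{t-1}/8$, each phase uses $O(n)$ machines, and $k$ phases leave
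\[ O(n + n^2/s) \text{ edges, where } s = L^{1-1/2^k}. \]
For $L=\Theta(n)$, this is Korhonen's bound $O(n^{1+1/2^k})$.

We ask how far this trade-off can be improved. For unrestricted algorithms, \cite{nowicki} leaves no room for a lower bound. However, the sparsification has three properties that make it usable in weaker systems and for other problems: its data flows up a fixed tree, its routing is oblivious, and it uses spanning forests only as a black box. We show that any one of these properties forces the trade-off.

The following theorems hold for an absolute constant $\eps>0$ and all integers $k\ge 1$ and $L \ge n$ with $s \le \eps n$. For larger $s$, the algorithm above already leaves $O(n)$ edges.

First, a \emph{convergecast} aggregates the input along a fixed tree with one leaf per vertex pair (Definition~\ref{def:tree}). The designer chooses the tree, and messages may be arbitrary randomised encodings. A \emph{word} has $\lceil\log n\rceil$ bits.

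\begin{theorem}\label{thm:tree}
If a $k$-phase convergecast with load $L$ decides connectivity with error probability at most $1/3$, then on some input its root receives at least $\eps n^2/s$ words in expectation.
\end{theorem}

Second, an \emph{oblivious filtering algorithm} may copy each edge to any number of the $n$ nodes. The destinations are chosen independently of the input, and an edge may be discarded only after some node has seen it on a cycle (Definition~\ref{def:filter}).

\begin{theorem}\label{thm:filter}
Every $k$-phase oblivious filtering algorithm has an unweighted input on which, with probability at least $3/(4k+4)$, some node receives more than $L$ edges in one phase or the output has more than $\eps n^2/s$ edges.
\end{theorem}

Third, call a matroid on the vertex pairs \emph{$c$-sparse} if the pairs inside each vertex set $S$ have rank at most $c|S|$. Unions of $c$ graphic matroids and $c$-dimensional rigidity matroids are examples. With bases in place of forests, the sparsification works for any $c$-sparse matroid and loses only a factor $c$. A \emph{black-box algorithm} may, in each phase, inspect the matroid on up to $2^{n^{1/4}}$ sets of $L$ pairs, chosen with full knowledge of all earlier phases (Definition~\ref{def:box}).

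\begin{theorem}\label{thm:box}
For every $k$-phase black-box algorithm with load $L$ that outputs at most $\eps n^2/s$ pairs, there is a $7$-sparse matroid on which the output contains a basis with probability less than $1/10$.
\end{theorem}

Korhonen's algorithm lies in all three models, so the bounds are tight up to constant factors in the load and the size. For $L=O(n)$ they read $\Omega(n^{1+1/2^k})$, and they show that $\log\log n-O(1)$ phases are needed to reach size $O(n)$.

The restrictions matter. If each pair may appear at two leaves, the sketches of Ahn et al.~\cite{agm} let the root decide connectivity from $O(n\log^2 n)$ words after one phase. Also, the hard matroids in Theorem~\ref{thm:box} are not the cycle matroid of the graph. That theorem shows that a faster MST algorithm must use more about forests than the matroid axioms and sparsity up to a constant factor.

\paragraph{Earlier lower bounds.} We know of no previous lower bound for this trade-off. For two players, connectivity needs $\Omega(n\log n)$ bits deterministically under any balanced partition of the pairs~\cite{hmt}, and for randomised one-way protocols under a worst-case partition~\cite{sw}. The multiparty bounds of \cite{wz,clr} let an adversary distribute the edges. Theorem~\ref{thm:tree} needs a version of the one-way bound for an arbitrary small set of pairs, which we then sum over disjoint sets in the manner of Nechiporuk~\cite{nechiporuk}.

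Restricted routing has been studied in \cite{bks,im}, but for sublinear memory and graphs with $O(n)$ edges, which are trivial here. Theorem~\ref{thm:box} borrows from Karp et al.~\cite{kuw} the idea of a hidden partition that is revealed one part per round; the new task is to keep the matroid sparse on every vertex set without losing in the trade-off. Banihashem et al.~\cite{bhjm} also charge for the size of matroid queries, but they bound total cost rather than rounds.

\paragraph{Parameters.} Let $V$ be the vertex set, and take logarithms in base two. We fix a sufficiently large absolute constant $K\ge 72$, and then a sufficiently small $\eps \le 1/(100K)$. Since $\sqrt n\le n^{1-1/2^k}\le s\le\eps n$, we have $k\le\log\log n$ and $n\ge\eps^{-2}$, so we may assume that $n$ is large. All three proofs use the scales $s_t=(KL)^{1-1/2^t}$. They satisfy $s_0=1$ and, for $1\le t\le k$,
\[ s_t^2=KLs_{t-1},\qquad \sqrt n\le s_t\le Ks\le n/100,\qquad s_t/s_{t-1}=KL/s_t\ge K. \]
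For a binomial variable $Z$ with mean $\mu$, we use Chebyshev's bound $\Pr[Z\le\mu/2]\le4/\mu$, and Chernoff's bound $\Pr[Z\ge x]\le(\ee\mu/x)^x$ for $x\ge\mu$.

\section{Convergecast MST Sparsification}

\begin{definition}\label{def:tree}
A \emph{$k$-phase convergecast} runs on a rooted tree of processors that has height at most $k+1$ and depends on neither the input nor the randomness. The leaves are in bijection with $\binom V2$. Each leaf knows whether its pair is an edge of the input graph, and its weight if it has one.

Each non-root processor sends its parent one message of zero or more words, and the root produces the output. Messages and output are arbitrary functions of a shared random string $R$ and of the processor's input or its children's messages. The convergecast has \emph{load $L$} if, on every input, each non-root processor receives at most $L$ words in expectation.
\end{definition}

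Fix a convergecast as in Theorem~\ref{thm:tree}. For a non-root processor $p$, let $X_p$ be the set of pairs at the leaves of its subtree. Let $\cost(p)$ be the maximum, over all unweighted graphs, of the expected number of words that $p$ sends. Lemma~\ref{lem:tree} below implies that, for $0\le t\le k$,
\begin{equation}\label{eq:cost}
|X_p|\le s_t^2 \quad\Longrightarrow\quad \cost(p)\ge \frac{|X_p|}{Ks_t}\,.
\end{equation}
Indeed, if $|X_p|\le s_t$, the first part of the lemma suffices. Otherwise $t\ge1$ and $\sqrt n\le|X_p|\le n^2/32$, and the second part suffices once $K\ge1/\gamma$.

Siblings have disjoint sets $X_p$, so a single graph attains all their costs at once. Hence the costs of the children of a non-root processor sum to at most $L$. It follows by induction that a non-root processor of height at most $t$ has $|X_p|\le s_t^2$. This is clear for $t=0$, and applying \eqref{eq:cost} to the children gives $|X_p|\le KLs_{t-1}=s_t^2$. Finally, applying \eqref{eq:cost} to the children of the root shows that on some graph the root receives at least $\binom n2/(Ks_k)\ge\eps n^2/s$ words in expectation. This proves Theorem~\ref{thm:tree}.

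\begin{lemma}\label{lem:tree}
Every non-root processor $p$ has $\cost(p)\ge1/6$. If $\sqrt n\le|X_p|\le n^2/32$, then $\cost(p)\ge\gamma\sqrt{|X_p|}$, where $\gamma>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Write $X=X_p$. Take $e\in X$ and a spanning tree $T$ containing $e$. With probability at least $1/3$ over $R$, the outputs on $T$ and $T-e$ are both correct. The two messages of $p$ then differ, so one of them is non-empty. This proves the first part.

For the second part, we encode a long string in $X$ so that any one of its bits can be read by changing only pairs outside $X$.

\emph{Hubs and proxies.} By averaging, some set $W$ of $\lfloor n/4\rfloor$ vertices contains at least $|X|/17$ pairs of $X$. Among these pairs, choose a bipartite graph $Y$ with $m\ge|X|/34$ edges. At most $n/2$ vertices have degree above $n/8$ in $X$, so we can pick two \emph{hubs} $z_0,z_1\notin W$ of degree at most $n/8$. At least $3n/4-2-n/4\ge|W|$ vertices outside $W\cup\{z_0,z_1\}$ form a pair of $X$ with neither hub. From these, give each $w\in W$ its own \emph{proxy} $w'$.

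For $A\subseteq Y$ and disjoint sets $S_0,S_1\subseteq W$, let the graph $G(A,S_0,S_1)$ consist of
\begin{enumerate}[noitemsep]
\item the edges $ww'$ for $w\in W$, and an edge from $z_0$ to each vertex that is not a hub, a proxy or a member of $W$;
\item the edges $w'z_0$ for $w\in S_0$ and $w'z_1$ for $w\in S_1$;
\item the edges of $A$.
\end{enumerate}
Inside $X$ this graph depends only on $A$, and outside $X$ it depends only on $(S_0,S_1)$. Without $A$, it has one component containing $S_0\cup\{z_0\}$, another containing $S_1\cup\{z_1\}$, and a component $\{w,w'\}$ for each remaining $w\in W$.

\emph{Encoding a string.} For some $N=\Omega(\sqrt m\log m)$, we now choose a set $A_x$ for each $x\in\{0,1\}^N$ and sets $S_0^i,S_1^i$ for each position $i$, such that $G(A_x,S_0^i,S_1^i)$ is connected exactly when $x_i=1$. Call a vertex \emph{heavy} if its degree in $Y$ is at least $m^{1/4}$.

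Suppose first that fewer than $\sqrt m$ vertices are heavy. They span fewer than $m/2$ edges, so $Y$ has at least $m^{3/4}/2$ non-isolated vertices. Thus $Y$ contains a forest $F$ with $N\ge m^{3/4}/4$ edges $e_1,\dots,e_N$. Let $A_x=\{e_i: x_i=1\}$. Let $S_1^i$ be the component of $(W,F-e_i)$ containing a chosen endpoint of $e_i$, and let $S_0^i=W\setminus S_1^i$. The only edge of $F$ between these two sets is $e_i$, as required.

Otherwise, one side of $Y$ contains a set $H$ of at least $\sqrt m/2$ heavy vertices. Let $b=\lfloor\frac14\log m\rfloor$ and $N=b|H|$. For each $u\in H$, label $2^b$ distinct neighbours of $u$ in $Y$ as $r_u(y)$, for $y\in\{0,1\}^b$. Split $x$ into blocks $x^u\in\{0,1\}^b$, one for each $u\in H$, and let $A_x$ join each $u\in H$ to $r_u(x^u)$. If $i$ is position $j$ of block $u$, put
\[ S_1^i=\{r_u(y): y_j=1\},\qquad S_0^i=\{u\}\cup\bigl(W\setminus(H\cup S_1^i)\bigr). \]
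Each component $\{w,w'\}$ with $w\in H\setminus\{u\}$ meets exactly one edge of $A_x$, which attaches it to the component of one hub. The hubs are therefore connected exactly when $r_u(x^u)\in S_1^i$, as required.

\emph{Counting information.} Let $x$ be uniformly random, and let $\Pi$ be the message of $p$ on $G(A_x,S_0^i,S_1^i)$. This message does not depend on $i$. For each $i$, the output of the root is a function of $(\Pi,R)$ that equals $x_i$ with probability at least $2/3$. Fano's inequality gives $\mathrm H(x_i\mid\Pi,R)\le0.92$, and hence
\[ \mathrm H(\Pi)\ge \mathrm I(x;\Pi\mid R)\ge N-\sum_i\mathrm H(x_i\mid\Pi,R)\ge0.08N. \]
Messages have a prefix-free encoding in which $j$ words take $j(\lceil\log n\rceil+1)+1$ bits. Thus $\cost(p)=\Omega(N/\log n)$. Since $m\ge|X|/34\ge\sqrt n/34$, this is $\Omega(\sqrt{|X|})$.
\end{proof}

\section{Oblivious MST Sparsification}

We now treat routing as a primitive, and charge only for the edges delivered to a node.

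\begin{definition}\label{def:filter}
A \emph{$k$-phase oblivious filtering algorithm} chooses a set $B_{v,t}\subseteq\binom V2$ for each node $v\in V$ and each phase $t$, possibly at random but independently of the input $G=(V,E)$. Each node starts with its incident edges and remembers all edges it receives. An edge is \emph{exposed} once some node holds all edges of a cycle through it.

In phase $t$, node $v$ receives a subset of $E\cap B_{v,t}$ that includes every edge of $E\cap B_{v,t}$ not exposed before this phase. The output is a subset of $E$ that includes every edge never exposed.
\end{definition}

Fix the random choices of the algorithm. Let $t\in\{0,\dots,k\}$ be the largest index such that
\begin{equation}\label{eq:masks}
|B_{v,j}|\le4Ls_{j-1}\quad\text{for all $v\in V$ and $1\le j\le t$,}
\end{equation}
and run the algorithm on the random graph $G(n,1/s_t)$. By Lemma~\ref{lem:filter} below and Markov's inequality, with probability at least $7/8$ the first $t$ phases expose at most $n$ edges. There are two cases.

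If $t<k$, some set $B_{v,t+1}$ has more than $4Ls_t$ pairs. By Chebyshev's bound it contains more than $2L$ edges with probability at least $7/8$. So with probability at least $3/4$, node $v$ receives more than $2L-n\ge L$ edges in phase $t+1$.

If $t=k$, then $|E|>n^2/(5s_k)$ with probability at least $7/8$. So with probability at least $3/4$, the output has more than $n^2/(5Ks)-n\ge\eps n^2/s$ edges.

Thus, whatever its random choices, the algorithm fails with probability at least $3/4$ on one of $k+1$ fixed input distributions. Averaging over their uniform mixture proves Theorem~\ref{thm:filter}.

\begin{lemma}\label{lem:filter}
If \eqref{eq:masks} holds, then on input $G(n,1/s_t)$ the expected number of edges exposed by the end of phase $t$ is at most $n/8$.
\end{lemma}

\begin{proof}
For $t=0$, each node holds a star and nothing is exposed. For $t\ge1$, let $C_v$ consist of the pairs containing $v$ and the pairs in $B_{v,1},\dots,B_{v,t}$. Every edge held by $v$ lies in $C_v$, and
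\[ |C_v|\le n+4L(s_0+\dots+s_{t-1})\le9Ls_{t-1}=9s_t^2/K\le s_t^2/8. \]
We count the cycles in $C_v$ by the standard trace bound. If $\lambda_1,\dots,\lambda_n$ are the adjacency eigenvalues of $(V,C_v)$, then its number of closed walks of length $\ell\ge3$ is
\[ \sum_i\lambda_i^\ell\le\Bigl(\sum_i\lambda_i^2\Bigr)^{\ell/2}=(2|C_v|)^{\ell/2}\le(s_t/2)^\ell. \]
An $\ell$-cycle accounts for $2\ell$ of these walks, and it appears in the input with probability $s_t^{-\ell}$. The expected total length of the input cycles inside $C_v$ is therefore at most $\sum_{\ell\ge3}2^{-\ell}/2=1/8$. Summing over the $n$ nodes proves the lemma.
\end{proof}

\section{Black-Box Sparsification}

\begin{definition}\label{def:box}
A \emph{$k$-phase black-box algorithm with load $L$} has oracle access to a matroid $M$ on $\binom V2$. In each phase it chooses at most $2^{n^{1/4}}$ \emph{queries} $Q\subseteq\binom V2$ with $|Q|\le L$, as an arbitrary function of its random choices and the answers from earlier phases. The answer to $Q$ is the list of all independent subsets of $Q$. After $k$ phases, the algorithm outputs a set of pairs.
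\end{definition}

Call a set of pairs \emph{thin} if it has at most $3|S|$ pairs inside each vertex set $S$. By Hall's theorem, a set is thin exactly when each of its pairs can be assigned to one endpoint, with at most three pairs per vertex. Thin sets are therefore the independent sets of a transversal matroid. For $0\le t\le k$, let $N_t$ be the truncation whose independent sets are the thin sets of size at most $\lceil s_t/2\rceil$.

Let $U_0=\binom V2$. For $1\le t\le k$, form $U_t$ by keeping each pair of $U_{t-1}$ independently with probability
\[ q_t=s_{t-1}/s_t=s_t/(KL), \]
so that $U_t$ is distributed as $G(n,1/s_t)$. Let $U_{k+1}=\{e^*\}$, where $e^*$ is uniform in $U_k$; if $U_k$ is empty, so is $U_{k+1}$. We call $U_t\setminus U_{t+1}$ \emph{layer $t$}.

The hard matroid $M$ is a direct sum: a set is independent if, for each $0\le t\le k$, its part in layer $t$ is independent in $N_t$. The pair $e^*$ is unconstrained, so it lies in every basis of $M$. Let $M_t$ be the matroid that imposes only the constraints of layers $0,\dots,t-1$. It is determined by $U_1,\dots,U_t$.

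Fix the random choices of an algorithm as in Theorem~\ref{thm:box}. We may assume that it obeys its limits on queries and output for all sequences of answers. In the \emph{ideal run}, we answer the queries of phase $t$ according to $M_t$. In this run, the queries of phase $t$ depend only on $U_1,\dots,U_{t-1}$, and the output depends only on $U_1,\dots,U_k$. Lemma~\ref{lem:box} below shows that, with probability $1-o(1)$,
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $|U_k|\ge n^2/(5s_k)$;
\item $M$ is $7$-sparse;
\item for each $t$ and each query $Q$ in phase $t$ of the ideal run, $Q\cap U_t$ is independent in $N_t$.
\end{enumerate}

Under (iii), $Q\cap U_t$ is also independent in $N_j$ for every $j\ge t$, so $M$ and $M_t$ agree on $Q$. By induction on the phases, the real run then equals the ideal run. Given any $U_1,\dots,U_k$ satisfying (i), the ideal output contains $e^*$ with probability at most $5\eps s_k/s\le5K\eps\le1/20$. Hence the real output contains a basis with probability at most $1/20+o(1)$, and the same is true conditioned on (ii). Averaging over the random choices of the algorithm proves Theorem~\ref{thm:box}.

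\begin{lemma}\label{lem:box}
Properties (i)--(iii) hold with probability $1-o(1)$ as $n\to\infty$, uniformly in $k$, $L$ and the algorithm.
\end{lemma}

\begin{proof}
Property (i) follows from Chebyshev's bound, since the mean of $|U_k|$ is $\binom n2/s_k\ge n$.

\emph{Densities.} For $1\le t\le k$, let $h_t=\sqrt{s_{t-1}s_t}$, and note that $h_t\ge(KL)^{1/4}\ge2n^{1/4}$. Consider the following events.
\begin{enumerate}[noitemsep,leftmargin=3em]
\item[(a$_t$)] Each vertex set of size $a\le h_t$ contains at most $3a$ pairs of $U_t$.
\item[(b$_t$)] Each vertex set of size $a>h_t$ contains at most $4a^2/s_{t-1}$ pairs of $U_{t-1}$.
\end{enumerate}
Since $s_t^3=KLh_t^2\ge Knh_t^2$, event (a$_t$) fails for a given $a\le h_t$ with probability at most
\[ \binom na\binom{\binom a2}{3a}s_t^{-3a}\le\Bigl(\frac{\ee n}{a}\Bigr)^a\Bigl(\frac{\ee a}{6s_t}\Bigr)^{3a}\le\Bigl(\frac{a^2}{Kh_t^2}\Bigr)^a\le\frac{a^2K^{-a}}{h_t^2}\,. \]
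The sum over $a\ge1$ is $O(n^{-1/2})$.

For (b$_t$), put $D=s_t/s_{t-1}$. Then $a>h_t=s_{t-1}\sqrt D$ and $n/a\le KL/s_{t-1}=D^2$. So there are at most $(\ee D^2)^a\le\ee^{3a\sqrt D}$ vertex sets of size $a$. The threshold $x=4a^2/s_{t-1}$ is at least eight times the expected number of pairs of $U_{t-1}$ in such a set. By Chernoff's bound, the set exceeds it with probability at most $(\ee/8)^x\le\ee^{-x}\le\ee^{-4a\sqrt D}$. Thus (b$_t$) fails with probability at most $\sum_{a>h_t}\ee^{-a}$. As $k\le\log\log n$, all the events (a$_t$) and (b$_t$) hold together with probability $1-o(1)$.

\emph{Sparsity.} Assume (a$_t$) for all $t$. Let $I$ be an independent set of $M$ inside a non-empty vertex set $S$, and let $j\le k$ be the largest index with $s_j\le|S|$. Since $s_0=1$ and the scales grow by a factor of at least $72$,
\[ |I\setminus U_{j+1}|\le\sum_{t=0}^{j}\lceil s_t/2\rceil\le s_j\le|S|. \]
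If $j=k$, at most one pair of $I$ remains. Otherwise, the part of $I$ in layer $j+1$ is thin, so it has at most $3|S|$ pairs. We also have $|I\cap U_{j+2}|\le3|S|$. This is trivial if $j+2=k+1$, and otherwise it follows from (a$_{j+2}$), because $|S|<s_{j+1}\le h_{j+2}$. Hence $|I|\le7|S|$, which gives (ii).

\emph{Queries.} Fix $t$, and fix $U_1,\dots,U_{t-1}$ satisfying (b$_t$). This fixes the queries in phase $t$ of the ideal run; let $Q$ be one of them. The size of $Q\cap U_t$ is binomial with mean at most $Lq_t=s_t/K$. It therefore exceeds $s_t/2$ with probability at most $(2\ee/K)^{s_t/2}\le2^{-h_t}$.

Suppose next that (a$_t$) holds but $Q\cap U_t$ is not thin. Take a minimal vertex set $S$ containing more than $3|S|$ pairs of $Q\cap U_t$, and let $a=|S|$. By (a$_t$) we have $a>h_t$, and by minimality these pairs cover $S$. So we can choose among them a set $F_1$ of exactly $a$ pairs covering $S$, and a disjoint set $F_2$ of $a$ further pairs.

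We count the candidates for $(F_1,F_2)$ within $Q\cap U_{t-1}$. There are at most $\binom La$ choices of $F_1$. Each determines $S$, and then (b$_t$) leaves at most $(4\ee a/s_{t-1})^a$ choices of $F_2$. Since $q_t^2=s_{t-1}/(KL)$, the probability that some candidate lies in $U_t$ is at most
\[ \sum_{a>h_t}\Bigl(\frac{\ee L}{a}\Bigr)^a\Bigl(\frac{4\ee a}{s_{t-1}}\Bigr)^aq_t^{2a}=\sum_{a>h_t}\Bigl(\frac{4\ee^2}{K}\Bigr)^a\le\sum_{a>h_t}2^{-a}\le2\cdot2^{-h_t}. \]

A union bound over all phases and queries now shows that the probability that (iii) fails while all the events (a$_t$) and (b$_t$) hold is at most $k\cdot2^{n^{1/4}}\cdot3\cdot2^{-2n^{1/4}}=o(1)$.
\end{proof}

\end{document}
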